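\documentclass[10pt,a4paper]{amsart}
\usepackage[margin=22mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Gw}{\mathsf{G}}
\newcommand{\dK}{d_{\mathrm{Kol}}}

\begin{document}

\title{Explicit Bounds for Satterthwaite's Approximation from a Common Gamma Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the bounds of Bailly, Rapin, Swan and von Sachs
for the moment-matched Gamma approximation of a sum of independent Gamma
variables. No Stein equation is used. By the arithmetic--geometric mean
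inequality, the sum and its approximation share an explicit Gamma
convolution factor, and the smoothness of this factor controls the error
along an interpolation between the two laws. The resulting bounds in the
Zolotarev metrics of orders 1 and 2 depend only on the first three
cumulants. They imply the original bounds, including those in Kolmogorov
distance, with the same constants and for all values of the parameters.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Satterthwaite's approximation replaces a positive linear combination of
independent chi-square variables by the Gamma variable with the same mean
and variance. It appears in the work of \citet{Welch1938} on the
comparison of two normal means and was put in general form by
\citet{Satterthwaite1946}.

Explicit error bounds came much later. \citet{Zhang2005} bounded the
density error of the related three-cumulant approximation; see
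\citet{Duivesteijn2016} for a correction. Building on Stein's method for
the Gamma law \citep{Luk1994,GPR2017}, \citet{LiuXia2021} obtained
Wasserstein and Kolmogorov bounds for Gamma convolutions. The result that
concerns us is Theorem~3.1 of \citet{BRSV2026}, which bounds the error in
three metrics by the discrepancies between the scales of the summands and
the matched scale. Its proof, the only one we know of, represents the
solution of the Gamma--Stein equation and three of its derivatives by five
integral kernels, and then determines the signs and norms of these
kernels. That calculus is developed for general densities by
\citet{RapinSwan2026}. We show that the theorem can be proved without it.

We keep the notation of \citet{BRSV2026}. The Gamma law with shape $a>0$
and scale $b>0$ is $\mathcal G_{a,b}$. Its Laplace transform is
$(1+bs)^{-a}$, and $p_a(x)=x^{a-1}e^{-x}/\Gamma(a)$ is the density of
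$\mathcal G_{a,1}$ on $(0,\infty)$. A positive random variable $X$ has
distribution function $F_X$ and Laplace transform
$\phi_X(s)=\E[e^{-sX}]$. For $j=1,2$, let $\mathcal Z_j$ be the set of
$h\in C^j(0,\infty)$ with $\|h^{(j)}\|_\infty\le1$, and put
\[
  d_j(X,Y):=\sup_{h\in\mathcal Z_j}\big|\E[h(X)]-\E[h(Y)]\big|,
  \qquad
  \dK(X,Y):=\sup_{z\in\mathbb R}|F_X(z)-F_Y(z)|.
\]
Thus $d_1$ is the Wasserstein distance and $d_2$ is Zolotarev's metric of
order two.

Let $\Gw_N$ be a sum of independent Gamma variables, let
$U_N\sim\mathcal G_{\alpha,\beta}$ have the same mean and variance, and
let $\gamma$ be the third cumulant of $\Gw_N$ divided by that of $U_N$.
Our proof rests on one observation:
\[
  \text{\emph{$\Gw_N$ has the law $\mathcal G_{\alpha/\gamma^2,\,\beta}$
  as a convolution factor.}}
\]
Since $\gamma\ge1$, so does $U_N$. Moment matching makes the difference of
the two laws a third derivative, and we let the Gamma factor absorb one or
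two of the derivatives. This gives
\[
  d_1(\Gw_N,U_N)\le2\beta\gamma(\gamma-1),
  \qquad
  d_2(\Gw_N,U_N)\le\tfrac12\beta^2\sqrt{\alpha\gamma}\,(\gamma-1).
\]
The theorem of Bailly et al.\ follows because $\beta\gamma$ is an average
of the scales of the summands, and so is at most the largest of them.

We have not seen this factorization elsewhere, but the tools around it are
known. Interpolation between infinitely divisible laws is used by
\citet{HPS1998}. Estimates in the convolution algebra of signed measures
go back at least to \citet{LeCam1960}, and letting a smooth summand absorb
derivatives is a standard device for ideal metrics \citep{Zolotarev1997}.
Identity \eqref{eq:remainder} below is the one-node case of the Gauss
quadrature remainder, which \citet[Lemma~3.1]{Clark2026} applies to Gamma
approximations of Bessel exit times.

Section~\ref{sec:tools} states the elementary facts that we need.
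Section~\ref{sec:main} contains the theorem and its proof.
Section~\ref{sec:satt} specializes it to chi-square sums and records a
better Kolmogorov rate as a by-product. The statements of
Section~\ref{sec:tools} are proved in Appendix~\ref{app}.

\section{Laplace transforms on the positive real line}\label{sec:tools}

If $f(s)=\int e^{-sx}\mu(dx)$, $s>0$, is the Laplace transform of a finite
signed measure $\mu$ on $[0,\infty)$, we write $\|f\|$ for the total
variation $|\mu|([0,\infty))$. Transforms of probability laws have norm
one, and
\begin{equation}\label{eq:norm}
  \|fg\|\le\|f\|\,\|g\|,
  \qquad
  \|f(u\,\cdot)\|=\|f\|\quad(u>0),
  \qquad
  \Big\|\int f_\theta\,d\theta\Big\|\le\int\|f_\theta\|\,d\theta .
\end{equation}
For an integrable function $k\ge0$ on $(0,\infty)$, set
\[
  \Lambda[k](s):=\exp\Big(-\int_0^\infty(1-e^{-sx})\,k(x)\,\frac{dx}{x}\Big).
\]
This is the transform of a probability law on $[0,\infty)$, by the
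L\'evy--Khintchine formula \citep[Section~XIII.7]{Feller1971}. Frullani's
integral gives $\Lambda[ae^{-x/b}]=(1+bs)^{-a}$. Since $\Lambda$ turns
sums into products,
\begin{equation}\label{eq:factor}
  k(x)\ge ae^{-x/b}\ \text{ for all }x>0
  \quad\Longrightarrow\quad
  \Lambda[k](s)=(1+bs)^{-a}\chi(s)\ \text{ with }\|\chi\|=1 .
\end{equation}

The first lemma expresses $d_1$ and $d_2$ as norms. The second says how
well a Gamma law absorbs derivatives.

\begin{lem}\label{lem:dist}
Let $X,Y$ be positive, with equal means and finite variances. Then
\[
  d_1(X,Y)=\int_0^\infty|F_X-F_Y|\,dx
  \qquad\text{and}\qquad
  d_j(X,Y)=\Big\|\frac{\phi_X(s)-\phi_Y(s)}{s^j}\Big\|,\quad j=1,2.
\]
\end{lem}

\begin{lem}\label{lem:smooth}
For every $a>0$,
\[
  \Big\|\frac{s}{(1+s)^{a+2}}\Big\|
  \le\Big\|\frac{s}{(1+s)^{a+1}}\Big\|\le\frac1{\sqrt a},
  \qquad
  \Big\|\frac{s^2}{(1+s)^{a+2}}\Big\|\le\frac2a .
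\]
\end{lem}

The other two statements serve only to put our bounds in the form given by
\citet{BRSV2026}. Their $d_2$-bound involves a constant $e_a$, defined as
follows. For $X\sim\mathcal G_{a,1}$ and $z>0$, let
\[
  \underline M(z):=\frac{F_X(z)}{zp_a(z)},\quad
  \overline M(z):=\frac{1-F_X(z)}{zp_a(z)},\quad
  I(z):=\tfrac12\E[(z-X)_+^2],\quad
  J(z):=\tfrac12\E[(X-z)_+^2],
\]
so that $I$ and $J$ are the twice iterated integrals of $F_X$ and $1-F_X$.
Then
\[
  e_a:=\sup_{z>0}\big\{\overline M''(z)I(z)+\underline M''(z)J(z)\big\}.
\]
We need only a lower bound, for which a single value of $z$ suffices.

\begin{lem}\label{lem:ea}
For every $a>0$, we have $\tfrac12\sqrt a\le\max\{2,\,ae_a\}$.
\end{lem}

Finally, we pass from $d_1$ to $\dK$. For $a\ge1$ the next inequality is
classical \citep[p.~48]{CGS2011}. For $a<1$ it is Proposition~2.13 of
\citet{BRSV2026}; see also \citet{GauntLi2023}. One short argument proves
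both cases. We read $1/\sqrt0$ as $\infty$ and put
\[
  L_a:=\min\Big\{1,\frac1{\sqrt{2\pi(a-1)}}\Big\}\quad(a\ge1),
  \qquad
  K_a:=\Gamma(a+1)^{-\frac1{a+1}}\Big(\frac{a+1}{a}\Big)^{\frac a{a+1}}
  \quad(a<1).
\]

\begin{prop}\label{prop:kol}
Let $X\sim\mathcal G_{a,1}$, let $Y$ be positive with finite mean, and let
$D:=\int_0^\infty|F_X-F_Y|\,dx$. Then $\dK(X,Y)\le\sqrt{2L_aD}$ if
$a\ge1$, and $\dK(X,Y)\le K_aD^{a/(a+1)}$ if $a<1$.
\end{prop}

\section{Gamma approximation of independent Gamma sums}\label{sec:main}

Let $G_i\sim\mathcal G_{\alpha_i,\beta_i}$, $1\le i\le N$, be independent,
with arbitrary $\alpha_i,\beta_i>0$, and let $\Gw_N:=G_1+\dots+G_N$.
Define $\alpha,\beta,\gamma$ by
\begin{equation}\label{eq:match}
  \sum_i\alpha_i\beta_i=\alpha\beta,
  \qquad
  \sum_i\alpha_i\beta_i^2=\alpha\beta^2,
  \qquad
  \sum_i\alpha_i\beta_i^3=\gamma\,\alpha\beta^3,
\end{equation}
and let $U_N\sim\mathcal G_{\alpha,\beta}$. The scale discrepancies are
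measured by
\[
  A_N:=\max_i\Big|\frac{\beta_i}{\beta}-1\Big|\beta_i,
  \qquad
  B_N:=\max_i\Big|\frac{\beta_i}{\beta}-1\Big|\beta_i^2 .
\]

\begin{thm}\label{thm:main}
We have $1\le\gamma\le\max_i\beta_i/\beta$ and
\begin{equation}\label{eq:new}
  d_1(\Gw_N,U_N)\le2\beta\gamma(\gamma-1),
  \qquad
  d_2(\Gw_N,U_N)\le\tfrac12\beta^2\sqrt{\alpha\gamma}\,(\gamma-1).
\end{equation}
Consequently,
\begin{equation}\label{eq:old}
  d_1(\Gw_N,U_N)\le2A_N,
  \qquad
  d_2(\Gw_N,U_N)\le2B_N+\alpha\beta e_\alpha A_N,
\end{equation}
and
\begin{equation}\label{eq:oldkol}
  \dK(\Gw_N,U_N)\le
  \begin{cases}
    2\Big(\dfrac{A_N}{\beta}
      \min\Big\{1,\dfrac1{\sqrt{2\pi(\alpha-1)}}\Big\}\Big)^{1/2},
      &\alpha\ge1,\\[2ex]
    K_\alpha\Big(\dfrac{2A_N}{\beta}\Big)^{\frac{\alpha}{1+\alpha}},
      &0<\alpha<1.
  \end{cases}
\end{equation}
\end{thm}

Inequalities \eqref{eq:old} and \eqref{eq:oldkol} make up Theorem~3.1 of
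\citet{BRSV2026}.

\begin{proof}
Each inequality is homogeneous under a common rescaling of the variables,
so we take $\beta=1$. By \eqref{eq:match}, the weights
$v_i:=\alpha_i\beta_i^2/\alpha$ satisfy
\[
  \sum_iv_i=1,\qquad\sum_i\frac{v_i}{\beta_i}=1,
  \qquad\sum_iv_i\beta_i=\gamma,
\]
and also
\begin{equation}\label{eq:sums}
  \sum_i\alpha_i\beta_i(\beta_i-1)=0,
  \qquad
  \sum_i\alpha_i\beta_i(\beta_i-1)^2=\alpha(\gamma-1).
\end{equation}
In particular $1\le\gamma\le\max_i\beta_i$. Let $\phi_0$ and $\phi_1$ be
the Laplace transforms of $U_N$ and $\Gw_N$, and let
$\phi_t:=\phi_0^{1-t}\phi_1^t$ for $0\le t\le1$.

\smallskip
\emph{Step 1: the common factor.}
We have $\phi_0=\Lambda[\alpha e^{-x}]$ and $\phi_1=\Lambda[k]$, where
$k(x):=\sum_i\alpha_ie^{-x/\beta_i}$. Two applications of the
arithmetic--geometric mean inequality give
\[
  k(x)=\alpha\sum_iv_i\,\beta_i^{-2}e^{-x/\beta_i}
  \ge\alpha\Big(\prod_i\beta_i^{v_i}\Big)^{-2}e^{-x\sum_iv_i/\beta_i}
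  \ge\frac{\alpha}{\gamma^2}\,e^{-x}.
\]
Put $a_t:=(1-t)\alpha+t\alpha/\gamma^2$. For $0<u\le1$ we then have
$(1-t)\alpha e^{-x}+tk(x)\ge a_te^{-x}\ge a_te^{-x/u}$, so
\eqref{eq:factor} yields
\begin{equation}\label{eq:common}
  \phi_t(s)=(1+us)^{-a_t}\chi_{t,u}(s),\qquad\|\chi_{t,u}\|=1 .
\end{equation}

\smallskip
\emph{Step 2: moment matching.}
Let $\Delta:=\log(\phi_1/\phi_0)$. Since $\sum_i\alpha_i\beta_i=\alpha$,
\[
  \Delta'(s)
  =\sum_i\alpha_i\beta_i\Big(\frac1{1+s}-\frac1{1+\beta_is}\Big)
  =\sum_i\alpha_i\beta_i\Big(\frac{(\beta_i-1)s}{(1+s)^2}
     -\frac{(\beta_i-1)^2s^2}{(1+s)^2(1+\beta_is)}\Big).
\]
By \eqref{eq:sums}, the terms linear in $\beta_i-1$ cancel, and
\begin{equation}\label{eq:remainder}
  \Delta'(s)=-\frac{s^2}{(1+s)^2}R(s),
  \qquad
  R(s):=\sum_i\frac{\alpha_i\beta_i(\beta_i-1)^2}{1+\beta_is},
  \qquad
  \|R\|=\alpha(\gamma-1).
\end{equation}

\smallskip
\emph{Step 3: interpolation.}
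We have $\partial_t\phi_t=\Delta\phi_t$ and
$\Delta(s)=s\int_0^1\Delta'(us)\,du$. Hence
\begin{equation}\label{eq:interp}
  \phi_1(s)-\phi_0(s)
  =-s\int_0^1\!\!\int_0^1\frac{(us)^2}{(1+us)^2}\,R(us)\,\phi_t(s)\,du\,dt .
\end{equation}
Divide by $s^j$, where $j\in\{1,2\}$, and insert \eqref{eq:common}:
\[
  \frac{\phi_1(s)-\phi_0(s)}{s^j}
  =-\int_0^1\!\!\int_0^1u^{j-1}\,\frac{(us)^{3-j}}{(1+us)^{a_t+2}}\,
    R(us)\,\chi_{t,u}(s)\,du\,dt .
\]
Taking norms with \eqref{eq:norm} and Lemmas~\ref{lem:dist}
and~\ref{lem:smooth}, we get
\[
  d_1(\Gw_N,U_N)\le2\alpha(\gamma-1)\int_0^1\frac{dt}{a_t},
  \qquad
  d_2(\Gw_N,U_N)\le\tfrac12\alpha(\gamma-1)\int_0^1\frac{dt}{\sqrt{a_t}} .
\]
As $a_t$ is affine in $t$, we have
$\int_0^1a_t^{-2}\,dt=1/(a_0a_1)=(\gamma/\alpha)^2$. By the
Cauchy--Schwarz inequality, the two integrals above are therefore at most
$\gamma/\alpha$ and $\sqrt{\gamma/\alpha}$. This proves \eqref{eq:new}.

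\smallskip
\emph{Step 4: the stated constants.}
With $b:=\max_i\beta_i\ge\gamma\ge1$,
\[
  \sqrt\gamma\,(\gamma-1)\le\gamma(\gamma-1)\le b(b-1)\le\min\{A_N,B_N\}.
\]
So \eqref{eq:new} gives $d_1(\Gw_N,U_N)\le2A_N$ and, by
Lemma~\ref{lem:ea},
\[
  d_2(\Gw_N,U_N)\le\max\{2,\alpha e_\alpha\}\min\{A_N,B_N\}
  \le2B_N+\alpha e_\alpha A_N .
\]
Finally, \eqref{eq:oldkol} is Proposition~\ref{prop:kol} with
$D=d_1(\Gw_N,U_N)\le2A_N$.
\end{proof}

\begin{rem}
In \citet{BRSV2026} all the smoothing comes from the target, through its
Stein equation. If we too used only the target, that is, the shape
$(1-t)\alpha$ in place of $a_t$, then $\int_0^1dt/a_t$ would diverge at
$t=1$. Step~1 removes this divergence, and so takes the place of the Stein
factors. The Mills ratios $\underline M$ and $\overline M$ play no part in
the proof of \eqref{eq:new}.
\end{rem}

\section{Consequences for Satterthwaite approximations}\label{sec:satt}

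Let $W=\sum_i\tau_i\xi_i$, where $\tau_i>0$ and the
$\xi_i\sim\chi^2_{n_i}$ are independent. All the statistics in
\citet[Section~4]{BRSV2026} have this form. With
$T_r:=\sum_in_i\tau_i^r$, the Satterthwaite approximation is
$U\sim\mathcal G_{\nu/2,2\tau}$, and
\[
  \nu=\frac{T_1^2}{T_2},\qquad\tau=\frac{T_2}{T_1},
  \qquad\gamma=\frac{T_1T_3}{T_2^2}.
\]

\begin{cor}\label{cor:satt}
We have $d_1(W,U)\le4\tau\gamma(\gamma-1)$ and
$d_2(W,U)\le\tau^2\sqrt{2\nu\gamma}\,(\gamma-1)$. If
$c:=\nu/(6\gamma^2)-1$ is positive, then also
\begin{equation}\label{eq:kolnew}
  \dK(W,U)\le\frac{\nu(\gamma-1)}{6\sqrt{2\pi}\,c^{3/2}} .
\end{equation}
\end{cor}

\begin{proof}
The first two bounds are \eqref{eq:new} with $\alpha=\nu/2$ and
$\beta=2\tau$. For the third, rescale so that $\beta=1$. Since
$a_t\ge\alpha/\gamma^2=3(c+1)$, Step~1 gives
$\phi_t(s)=(1+s)^{-3(c+1)}\chi_t(s)$ with $\|\chi_t\|=1$. Then
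\eqref{eq:interp} reads
\[
  \frac{\phi_1(s)-\phi_0(s)}{s}
  =-\frac1{(1+s)^{c+1}}\Big(\frac{s}{(1+s)^{c+1}}\Big)^2
   \int_0^1\!\!\int_0^1\frac{u^2R(us)}{(1+us)^2}\,\chi_t(s)\,du\,dt .
\]
The left side is the transform of the continuous function $F_W-F_U$. By
Lemma~\ref{lem:smooth}, this function is thus the convolution of $p_{c+1}$
with a measure of total variation at most $\alpha(\gamma-1)/(3c)$. It
remains to use $p_{c+1}\le(2\pi c)^{-1/2}$, which is \eqref{eq:sup} below.
\end{proof}

\begin{rem}
Suppose that $\nu\to\infty$ while $\max_i\tau_i/\tau$, and hence $\gamma$,
stays bounded. Then \eqref{eq:kolnew} gives $\dK(W,U)=O(\nu^{-1/2})$,
whereas \eqref{eq:oldkol} gives $O(\nu^{-1/4})$.
\end{rem}

\section{Outlook}

Our argument relies on the infinite divisibility of $\Gw_N$. It does not
recover the Stein factors of \citet{BRSV2026}, which remain useful for
approximating other laws. On the other hand, the remainder formula
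\eqref{eq:remainder} has analogues for Gamma convolutions that match more
cumulants \citep{Clark2026}. A version of Step~1 for such approximations
would lead to bounds of higher order.

\appendix

\section{Proofs from Section~\ref{sec:tools}}\label{app}

The first two rules in \eqref{eq:norm} correspond to convolution and
dilation of measures. For the third, linear combinations of the functions
$e^{-sx}$, $s>0$, are dense in $C_0[0,\infty)$. By the Riesz theorem,
$\|f\|$ is therefore the supremum of $|\sum_lc_lf(s_l)|$ over finite sums
with $\sup_{x\ge0}|\sum_lc_le^{-s_lx}|\le1$, and $f$ is a transform
whenever this supremum is finite. The rule follows by bounding each such
sum under the integral sign.

We also use the bound
\begin{equation}\label{eq:sup}
  \sup_xp_a(x)\le L_a,\qquad a\ge1.
\end{equation}
For $a=1$ it is clear. For $a>1$, we have $p_a=p_1*p_{a-1}\le1$, and the
maximum $p_a(a-1)$ is at most $(2\pi(a-1))^{-1/2}$ by Stirling's
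inequality $\Gamma(m+1)\ge\sqrt{2\pi m}\,(m/e)^m$, valid for all real
$m>0$.

\begin{proof}[Proof of Lemma~\ref{lem:dist}]
Let $D_1:=F_X-F_Y$ and $D_2(x):=\E[(x-X)_+]-\E[(x-Y)_+]$. By Fubini, $D_j$
has Laplace transform $(\phi_X-\phi_Y)/s^j$. As the means agree,
$D_2(x)=\E[(X-x)_+]-\E[(Y-x)_+]$, so both functions are integrable. For
$h\in\mathcal Z_j$, Taylor's formula at $0$ with integral remainder gives
\[
  \E[h(X)]-\E[h(Y)]=(-1)^j\int_0^\infty h^{(j)}D_j\,dx .
\]
The supremum of the modulus over $\mathcal Z_j$ is
$\int_0^\infty|D_j|\,dx$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
The function $s(1+s)^{-a-1}=(1+s)^{-a}-(1+s)^{-a-1}$ is the transform of
$p_a(x)-p_{a+1}(x)=(1-x/a)p_a(x)$. Its norm is $\E|X-a|/a\le a^{-1/2}$,
where $X\sim\mathcal G_{a,1}$. Multiplication by $(1+s)^{-1}$ does not
increase the norm. For the last bound, write $s^2(1+s)^{-a-2}$ as the
square of $s(1+s)^{-a/2-1}$.
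\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ea}]
The claim is trivial for $a\le16$, so let $a>16$. The substitution $x=zy$
gives $\underline M(z)=\int_0^1y^{a-1}e^{z(1-y)}\,dy$, and $\overline M(z)$
is the same integral over $(1,\infty)$. Differentiating twice and
substituting back, we find $\underline M''=2I/(z^3p_a)$ and
$\overline M''=2J/(z^3p_a)$. Thus $e_a=\sup_z4IJ/(z^3p_a)$.

By continuity, there is a $z>0$ with $I(z)=J(z)$. At this point,
\[
  4IJ=(I+J)^2=\tfrac14\big(\E[(X-z)^2]\big)^2\ge\frac{a^2}4,
  \qquad
  z^3p_a(z)=a(a+1)(a+2)\,p_{a+3}(z)\le a(a+1)\sqrt{\frac{a+2}{2\pi}},
\]
where we used \eqref{eq:sup}. Hence
\[
  \sqrt a\,e_a\ge\sqrt{\frac\pi8}\cdot\frac a{a+1}\sqrt{\frac a{a+2}}
  \ge\frac{16\sqrt\pi}{51}>\frac12 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kol}]
The law of $X$ gives mass at most $Cy^r$ to any interval of length $y$.
Here $(r,C)=(1,L_a)$ if $a\ge1$, by \eqref{eq:sup}, and
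$(r,C)=(a,1/\Gamma(a+1))$ if $a<1$, because
$p_a(x)\le x^{a-1}/\Gamma(a)$ and the majorant is decreasing. Fix $z$ and
let $\varepsilon:=|F_Y(z)-F_X(z)|$. Since $F_Y$ is nondecreasing,
$|F_Y-F_X|\ge\varepsilon-Cy^r$ at $z+y$ for all $y>0$ if
$F_Y(z)\ge F_X(z)$, and at $z-y$ for all $y>0$ otherwise. Therefore
\[
  D\ge\int_0^\infty(\varepsilon-Cy^r)_+\,dy
  =\frac r{r+1}\,C^{-1/r}\varepsilon^{(r+1)/r}.
\]
Solving for $\varepsilon$ gives both bounds.
\end{proof}

\end{document}
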